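\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Complexity of hybrid classical--quantum algorithms\\ for underdamped Langevin dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the strong $L^2$ approximation of $d$-dimensional underdamped Langevin dynamics at a fixed time, for strongly convex potentials with fixed Hessian bounds. Cao, Lu and Wang proved that the optimal error of randomized algorithms with $N$ gradient queries has order $\sqrt d\,N^{-3/2}$. We extend their theorem to algorithms that may make up to $Q$ of the $N$ queries in quantum superposition. For all $d$ and all $0\le Q\le N$, the optimal error is
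\[
\sqrt d\,N^{-3/2}\min\big\{1,\sqrt{d/(Q+1)}\big\},
\]
up to constants when $d$ or $Q$ is bounded, and up to a factor $\log^2N$ in the lower bound in general. Thus the classical lower bound persists, up to this factor, for $Q\le d$. In fixed dimension it is beaten as soon as $Q\to\infty$, and the optimal order for $Q=N$ is $2$.
\end{abstract}

\section{Introduction}

Underdamped Langevin dynamics is a standard tool for sampling in high dimension. The cost of using it is governed by the mixing of the diffusion and by the number of gradient evaluations needed to follow it numerically. This paper concerns the second quantity.

The randomized midpoint method (RMM) of Shen and Lee \cite{SL} has strong error $O(\sqrt d\,N^{-3/2})$ with $N$ gradient queries. Cao, Lu and Wang \cite{CLW} proved, in the framework of information-based complexity (IBC), that no randomized algorithm does better. IBC also considers the larger class of quantum algorithms, which gain half an order over randomized ones for integration and for ODEs in fixed dimension \cite{Novak,Kac}. We determine, up to a logarithmic factor, how far the theorem of \cite{CLW} extends to this class and what replaces it beyond that range. The deciding quantity is the ratio of the number of quantum queries to the dimension.

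\subsection{Underdamped Langevin dynamics}
As in \cite{CLW}, let $(X_t,V_t)\in\R^d\times\R^d$ solve
\begin{equation}\label{eq:uld}
\ud X_t=V_t\ud t,\qquad \ud V_t=-2V_t\ud t-\frac1L\nabla U(X_t)\ud t+\frac2{\sqrt L}\ud W_t
\end{equation}
on $[0,T]$. Here $W$ is a standard Brownian motion, $V_0=0$, and $X_0=x^\star$ is the minimizer of $U$, which is given to the algorithm.

\begin{assumption}\label{ass}
The numbers $T>0$ and $0<\ell<L$ are fixed, and $U$ belongs to
\[
\mathcal F=\{U\in C^2(\R^d):\ \ell I_d\preceq\nabla^2U(x)\preceq LI_d\ \text{ for all }x\}.
\]
\end{assumption}

\subsection{Main results}
Let $\mathcal A_{N,Q}$ be the class of algorithms that query $\nabla U$ at most $N$ times, at most $Q$ of the queries being quantum. The two kinds of queries may be interleaved adaptively, and the algorithm may read the whole Brownian path. Sec.~\ref{sec:setup} gives the precise definition. Set
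\[
e_{N,Q}=\inf_{A\in\mathcal A_{N,Q}}\ \sup_{U\in\mathcal F}\ \big(\E|X_T(U)-A(U)|^2\big)^{1/2}.
\]

\begin{theorem}[Complexity with classical and quantum gradient queries]\label{thm}
Under Assumption~\ref{ass} there are $c,C>0$, depending only on $T,\ell,L$, such that for all integers $d,N\ge1$ and $0\le Q\le N$,
\begin{equation}\label{eq:main}
\frac{c\,\mathsf r}{\min\{\sqrt d,\ \sqrt{Q+1},\ \log^2(N+2)\}}\le e_{N,Q}\le C\,\mathsf r,
\qquad
\mathsf r:=\frac{\sqrt d}{N^{3/2}}\min\Big\{1,\sqrt{\frac d{Q+1}}\Big\}.
\end{equation}
The upper bound is attained by an algorithm that reads the noise only through $W_t$ and $\int_0^te^{2s}\ud W_s$ at $N$ equidistant times.
\end{theorem}

The proof is in Sec.~\ref{sec:proof}. Its main ingredient is a family of non-separable potentials for which a gradient query can inspect essentially one short piece of the trajectory (Lemma~\ref{lem:field}).

\begin{remark}\
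\begin{enumerate}[(i)]
\item The case $Q=0$ is the rate $\Theta(\sqrt d\,N^{-3/2})$ of \cite{CLW}, with no logarithmic loss.
\item For $Q\le d$, RMM is optimal in $\mathcal A_{N,Q}$ up to a factor $\log^2N$. If all queries may be quantum, error $\varepsilon\le1$ costs $\min\{(d/\varepsilon^2)^{1/3},(d/\varepsilon)^{1/2}\}$ queries, up to logarithms. A quantum speed-up therefore begins at $\varepsilon\approx1/d$.
\item For fixed $d$ we get $e_{N,Q}=\Theta(N^{-3/2}(Q+1)^{-1/2})$. So $Q=\log N$ quantum queries already beat every randomized algorithm for large $N$.
\item The separable potentials $\sum_iU_i(x_i)$ used in \cite{CLW} cannot give \eqref{eq:main}. On them the one-dimensional algorithm can be run in all coordinates at once, with error $O(\sqrt d\,N^{-3/2}(Q+1)^{-1/2})$.
\item Only queries are counted, not gates or arithmetic. We do not optimize the dependence on $T$ and $L/\ell$, and we do not know whether the logarithm can be removed.
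\end{enumerate}
\end{remark}

\subsection{Literature review}

\subsubsection*{Underdamped Langevin algorithms}
The bounds of \cite{SL,CLW} were extended to finite sums in \cite{HHH}. Higher orders are available for smoother potentials \cite{FLO}. Approximation in law is easier than strong approximation, and the lower bound of \cite{CLW} does not constrain it \cite{SN,CCLZ}. Quantum versions of Langevin samplers appear in \cite{CLLWZ,OLMW}. There the quantum computer estimates gradients from weaker oracles, whereas here exact gradients are already available. We are not aware of an earlier quantum lower bound for the strong approximation of \eqref{eq:uld}.

\subsubsection*{Quantum information-based complexity}
Quantum summation and integration were analyzed in \cite{NW,Novak,Hei}, and initial-value problems in fixed dimension in \cite{Kac}. The closest result on dimension dependence is due to Cornelissen, Hamoudi and Jerbi \cite{CHJ}: quantum queries help to estimate a mean in $\R^d$ only once their number exceeds $d$. Their lower bound does not directly apply here. Our integrand is the gradient of a smooth convex function, it can be queried off the trajectory, and it affects the trajectory itself. Hybrid query models have been studied for other problems, for example in \cite{Ros,HLS,ARS,AGK}.

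\subsubsection*{Sources of the techniques}
Perturbing a quadratic potential and restricting to well-behaved paths is the strategy of \cite{CLW}. Controlling total influence by the number of quantum queries goes back to Shi \cite{Shi}. Lemma~\ref{lem:vt} is a discrete analogue of the van Trees inequality \cite{GL}. Large random balls are used to localize points in high dimension in \cite{AI}. The upper bound uses the state conversion theorem of \cite{LMRSS}, the Fourier readout of \cite{Jor,CHJ}, repetition across scales as in \cite{KLY}, and multilevel sampling as in \cite{Hei98}. The idea of measuring the error of a classical sample with few quantum queries was suggested by oracle interrogation \cite{vD} and decoded quantum interferometry \cite{DQI}.

\subsection*{Notation}
We write $|\cdot|$ for the Euclidean norm, $B(z,r)$ for a closed ball, and $\|\xi\|_p=(\E|\xi|^p)^{1/p}$. Convolution in time is $(k*f)(t)=\int_0^tk(t-s)f(s)\ud s$. The constants $c,C$ and those implicit in $\lesssim,\gtrsim$ depend at most on $T,\ell,L$.

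\section{Preliminaries}

This section defines the algorithms, records an integral form of \eqref{eq:uld}, and states the property of the Gaussian dynamics needed later.

\subsection{IBC problem setup}\label{sec:setup}
An algorithm receives $x^\star$, the Brownian path and an independent random seed. All the following choices may depend on these data. The algorithm holds a state in a Hilbert space $\mathcal H=\bigoplus_{x\in\R^d}\mathcal H_x$. Starting from a unit vector, it alternates measurements and queries. Each operation is chosen according to the \emph{history} $y$, the list of measurement outcomes so far.
\begin{itemize}
\item A \emph{measurement} is a family of linear operators $(\mathsf K_o)$ with $\sum_o\|\mathsf K_o\Psi\|^2=\|\Psi\|^2$ for all $\Psi$. Outcome $o$ turns the unnormalized state $\Psi$ into $\mathsf K_o\Psi$. Unitary operations are a special case.
\item A \emph{quantum query} applies $\bigoplus_x\mathsf V_x(\nabla U(x))$, where $\mathsf V_x$ is any map from $\R^d$ to the unitaries of $\mathcal H_x$.
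\item A \emph{classical query} applies a unitary $\mathsf V(\nabla U(x))$ of $\mathcal H$, at one point $x$ determined by $y$.
\end{itemize}
The probability of a history is the squared norm of its unnormalized state. The output is a function of the final history, and its law is assumed to be measurable in the data. The algorithm belongs to $\mathcal A_{N,Q}$ if every history contains at most $N$ queries, of which at most $Q$ are quantum.

The definition includes the usual binary quantum oracle at any precision, which is all that our upper bound needs. It also includes the randomized algorithms of \cite{CLW}, with $Q=0$. Indeed, on $\ell^2(\R^d)$ one can translate by $\nabla U(x)$ and then measure, obtaining the exact gradient.

\subsection{The integral form}
Replace $X$ by $\sqrt L(X-x^\star)$ and $U$ by $U(x^\star+\cdot/\sqrt L)$. This multiplies all errors by $\sqrt L$. We may thus assume from now on that $L=1$, $\ell<1$ and $x^\star=0$. For $0\le u<1$ let
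\[
k_u(t)=e^{-t}\,\frac{\sinh(t\sqrt{1-u})}{\sqrt{1-u}},\qquad\text{so that }0<k_u(t)\le t\text{ for }t>0 .
\]
Variation of constants gives, for each such $u$,
\begin{equation}\label{eq:int}
X_t=2\int_0^tk_u(t-s)\ud W_s-\int_0^tk_u(t-s)\big(\nabla U(X_s)-uX_s\big)\ud s .
\end{equation}

\subsection{Paths for a quadratic potential}
Fix $u=(1+\ell)/2$. Let $(X^0,V^0)$ be the solution in $\R^m$ for the potential $u|x|^2/2$.

\begin{lemma}\label{lem:path}
There are $c_1,C_1,p_1>0$, independent of $m\ge1$, such that the following event $\mathcal E$ has probability at least $p_1$:
\[
\sup_{t\le T}|V^0_t|\le C_1\sqrt m,\qquad
|X^0_t-X^0_s|\ge c_1\sqrt m\,|t-s|\quad\text{for all }t\in[\tfrac T4,\tfrac T2],\ s\in[0,T].
\]
\end{lemma}
The proof is in Appendix~\ref{app}.

\section{Proof of Theorem~\ref{thm}}\label{sec:proof}

Sec.~\ref{sec:pert} describes the hard potentials and their effect on $X_T$. Sec.~\ref{sec:lower} deduces the lower bound, and Sec.~\ref{sec:pertproof} supplies the postponed proofs. The upper bound is proved independently in Sec.~\ref{sec:upper}.

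\subsection{Perturbation analysis with respect to $U$}\label{sec:pert}
Let $M$ be a large integer, eventually of order $N$. We work in $\R^m$, in one of two cases:
\[
\text{(I)}\quad m=1,\ \Lambda=1;\qquad\qquad \text{(II)}\quad \log M\le m\le M,\ \Lambda=\log M .
\]
A \emph{field} will mean a $C^1$ gradient field $G:\R^m\to\R^m$ with $G(0)=0$. It is \emph{tame} if
\[
\sup|G|\le K\Lambda\sqrt m\qquad\text{and}\qquad\sup\|DG\|_{\rm op}\le K\Lambda,
\]
where $K$ is the constant of the next lemma.

\begin{lemma}\label{lem:field}
There are universal constants $K,M_0$ such that for $M\ge M_0$, in either case, there is a random field $F$ with the following property. Let $z_1,\dots,z_M$ be any points with
\begin{equation}\label{eq:sep}
2m<|z_j|\le M^2,\qquad |z_j-z_i|\ge16\sqrt{m\Lambda}\quad(i\ne j),
\end{equation}
and put $\vartheta_j(z)=\exp(-|z-z_j|^2/(32m))$. Then $F=F_0+F_1+\dots+F_M$, where the $F_j$ are independent centered random fields, each with countably many values. Moreover, for $1\le j\le M$, $z\in\R^m$ and $|v|=1$:
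\begin{enumerate}[(a)]
\item with probability at least $1-M^{-10}$, the fields $F,F-F_1,\dots,F-F_M$ are all tame;
\item $\|F_j(z)\|_4\le K\sqrt m\,\vartheta_j(z)$ and $\|v\cdot F_j(z)\|_2+\|DF_j(z)v\|_2\le K\vartheta_j(z)$;
\item $\|F_j(z_j)\|_2\ge\sqrt m/K$ and $\E[F_j(z_j)\cdot F_j(z)]\ge-mM^{-1/16}\vartheta_j(z)$;
\item $\Prob(F_j(z)\ne0)\le M^{-7}$ if $|z-z_j|\ge8\sqrt{m\Lambda}$.
\end{enumerate}
\end{lemma}

The decomposition depends on the points, but $F$ does not. This lets us place the points on the trajectory while keeping the potential independent of the noise.

For $0<\epsilon\le\min\{(1-\ell)/2,\,1/(2T^2)\}$ set
\begin{equation}\label{eq:par}
\delta=\frac{c_1T}{64M\sqrt\Lambda},\qquad\lambda=\frac{\epsilon}{K\Lambda}.
\end{equation}
For a tame field $G$ define $U_G$ by $U_G(0)=0$ and
\begin{equation}\label{eq:UG}
\nabla U_G(x)=ux+\lambda\delta\,G(x/\delta).
\end{equation}
If $G$ is not tame, let $U_G(x)=u|x|^2/2$. In both situations $\ell I_m\preceq\nabla^2U_G\preceq I_m$ and the minimizer is $0$.

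Fix a Brownian path in $\mathcal E$. Put $\zeta^0=X^0/\delta$, $t_j=T/4+jT/(4M)$ and $z_j=\zeta^0_{t_j}$. By the definition of $\mathcal E$, these points are $16\sqrt{m\Lambda}$-separated and $16M\sqrt{m\Lambda}\le|z_j|\le CM\sqrt{m\Lambda}$. Hence \eqref{eq:sep} holds for large $M$. With the resulting decomposition of $F$, define
\[
S=\frac{X_T(U_F)-X^0_T}{\lambda\delta},\qquad S_j=\frac{X_T(U_{F-F_j})-X^0_T}{\lambda\delta},\qquad
g_j=-\int_0^Tk_u(T-t)F_j(\zeta^0_t)\ud t .
\]
Thus $S_j$ does not depend on $F_j$, while $g_j$ is centered and depends only on $F_j$.

\begin{proposition}\label{prop}
There are $a\in(0,1]$, $C_2$, $\epsilon$ and $M_1$, depending only on $T$ and $\ell$, with the following property. Let $M\ge M_1$ and $s=C_2\delta$. For every fixed path in $\mathcal E$ and $1\le j\le M$, we have $|S|,|S_j|\le T^2K\Lambda\sqrt m$, and
\begin{gather}
\E g_jg_j^{\top}\preceq s^2I_m,\qquad\E|g_j|^2\ge as^2m,\qquad\E|g_j|^4\le s^4m^2,\label{eq:g}\\
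\|S-S_j-g_j\|_2\le as\sqrt m/16 .\label{eq:rem}
\end{gather}
\end{proposition}

\subsection{Proof of the lower bound}\label{sec:lower}

\noindent\emph{Step (1): An information inequality.}
Let $Z=(Z_0,\dots,Z_M)$ have independent, countably valued components, and let $\E_j$ denote averaging over $Z_j$. Consider an observation $y$ in a countable set, with $\Prob(y\mid Z)=\psi_y(Z)^2$ and $\psi_y\ge0$. To each $y$ attach a set $\mathcal R(y)\subseteq\{1,\dots,M\}$. The total influence of the variables outside this set is
\[
\mathcal I=\sum_y\ \sum_{j\in\{1,\dots,M\}\setminus\mathcal R(y)}\E\,(\psi_y-\E_j\psi_y)^2 .
\]

\begin{lemma}\label{lem:vt}
Let $S,S_1,\dots,S_M$ be bounded $\R^m$-valued functions of $Z$, with $S_j$ not depending on $Z_j$. Let $g_j=g_j(Z_j)$ be centered, and assume \eqref{eq:g}--\eqref{eq:rem} for some $a\in(0,1]$ and $s>0$. Suppose that $|\mathcal R(y)|\le M/8$ for all $y$ and $\mathcal I\le(a/16)^2M$. Then every bounded estimator $\hat S(y)$ satisfies
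\[
\E|S-\hat S|^2\ge\frac{a^2s^2}{16}\,\frac{m^2M}{m+\mathcal I}.
\]
\end{lemma}

\begin{proof}
By scaling let $s=1$. For scalar or vector functions of $(y,Z)$ use the inner product $\langle f,f'\rangle=\sum_y\E[f_y\cdot f'_y]$ and its norm. The mean square error is then $\|(S-\hat S)\psi\|^2$. Define
\[
\alpha_j=\one_{j\notin\mathcal R}\,\E_j\psi,\qquad\beta_j=\one_{j\notin\mathcal R}\,\psi-\alpha_j,\qquad\gamma_j=\E_j[g_j\beta_j],\qquad\Gamma_j=g_j\alpha_j-\gamma_j .
\]
We have $\|\alpha_j\|,\|\beta_j\|\le1$, $\sum_j\|\beta_j\|^2=\mathcal I$ and $\sum_j\|\alpha_j\|^2\ge\frac78M-\mathcal I\ge\frac34M$. The covariance bound gives $\|\gamma_j\|\le\|\beta_j\|$ and $\|\Gamma_j\|\le2\sqrt m$.

Split $S-\hat S=(S_j-\hat S)+g_j+(S-S_j-g_j)$. Since $\E_j[\psi\Gamma_j]=\gamma_j\alpha_j-\alpha_j\gamma_j=0$, the first part satisfies $\langle(S_j-\hat S)\psi,\Gamma_j\rangle=0$. For the second part, \eqref{eq:g} gives
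\[
\langle g_j\psi,\Gamma_j\rangle=\E|g_j|^2\,\|\alpha_j\|^2+\langle|g_j|^2\alpha_j,\beta_j\rangle-\|\gamma_j\|^2\ge m\big(a\|\alpha_j\|^2-2\|\beta_j\|\big).
\]
The third part contributes at most $am/8$ in absolute value, by \eqref{eq:rem} and $\sum_y\psi_y^2=1$. Hence $\Gamma=\sum_j\Gamma_j$ satisfies
\begin{equation}\label{eq:corr}
\langle(S-\hat S)\psi,\Gamma\rangle\ge m\big(\tfrac34aM-2\sqrt{M\mathcal I}-\tfrac18aM\big)\ge\tfrac12amM .
\end{equation}

For $i\ne j$, averaging over $Z_j$ and then over $Z_i$ shows that
\[
\langle g_i\alpha_i,g_j\alpha_j\rangle=\langle\E_j\gamma_i,\E_i\gamma_j\rangle\le\|\beta_i\|\|\beta_j\|.
\]
Thus $\|\sum_jg_j\alpha_j\|^2\le mM+M\mathcal I$. Also $\|\sum_j\gamma_j\|\le\sqrt{M\mathcal I}$, so $\|\Gamma\|\le2\sqrt{M(m+\mathcal I)}$. The Cauchy--Schwarz inequality in \eqref{eq:corr} finishes the proof.
\end{proof}

\noindent\emph{Step (2): The random potential.}
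Let $A\in\mathcal A_{N,Q}$ and $M=\lceil C_3N\rceil$, with $C_3\ge\max\{M_1,512/a^2\}$ a sufficiently large constant. Let $m\le\min\{d,Q+1\}$ be as in Case (I) or (II). Form $\lfloor d/m\rfloor$ groups of $m$ coordinates. On each group put an independent copy of $U_F$, and on the remaining coordinates put $u|x|^2/2$. The sum $U$ lies in $\mathcal F$ and has minimizer $0$. The worst-case mean square error of $A$ is at least its average over this $U$.

We bound the error in one group, whose coordinates we denote by $x'$. Fix the seed and a Brownian path whose component in this group lies in $\mathcal E$. Let $Z_j=F_j$ for $1\le j\le M$, and let $Z_0$ consist of $F_0$ and the fields of the other groups. Let $A'$ be the output of $A$ in this group. Define $\hat S$ as the projection of $(A'-X_T^0)/(\lambda\delta)$ onto $B(0,T^2K\Lambda\sqrt m)$. The mean square error in the group is at least $\lambda^2\delta^2\,\E|S-\hat S|^2$.

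Now answer the queries in this group by formula \eqref{eq:UG} with $G=F$, even when $F$ is not tame. The definition of $S$ stays the same. By Lemma~\ref{lem:field}(a), this modification changes $\E|S-\hat S|^2$ by at most
\begin{equation}\label{eq:bad}
C\Lambda^2mM^{-10}.
\end{equation}

\noindent\emph{Step (3): The influence bound.}
We analyze the modified run. Call an index $j$ \emph{near} $x$ if $|x'/\delta-z_j|<8\sqrt{m\Lambda}$, and \emph{far} otherwise. By \eqref{eq:sep}, each $x$ has at most one near index. Let $\mathcal R(y)$ be the set of near indices of the classical queries made along $y$. Then $|\mathcal R(y)|\le N\le M/8$. We claim that the final history satisfies
\begin{equation}\label{eq:infl}
\mathcal I\le Q+1 .
\end{equation}

Only countably many histories occur, because $Z$ is countably valued. At any stage let $\Psi_y(Z)$ be the unnormalized state with history $y$, and put
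\[
\Phi=\sum_y\sum_{j\notin\mathcal R(y)}\big(\|\Psi_y\|^2-\|\E_j\Psi_y\|^2\big),
\]
with $1\le j\le M$ and norms in $L^2(Z;\mathcal H)$. Initially $\Phi=0$. Measurements preserve $\Phi$, since their operators commute with $\E_j$. Enlarging $\mathcal R(y)$ cannot increase $\Phi$.

Let $\mathsf V$ be a unitary depending on $Z$ only through the answer at a fixed point $x$, and let $j$ be far from $x$. Let $\mathsf V^0$ be the same unitary with $F_j$ deleted from the answer. It does not depend on $Z_j$. By Lemma~\ref{lem:field}(d), $\mathsf V=\mathsf V^0$ outside a $Z_j$-measurable event of probability at most $M^{-7}$. The Cauchy--Schwarz inequality gives $\|\E_j\mathsf V\Psi-\mathsf V^0\E_j\Psi\|\le2M^{-7/2}\|\Psi\|$ for every $\Psi=\Psi(Z)$. Therefore
\begin{equation}\label{eq:far}
\|\E_j\Psi\|^2-\|\E_j\mathsf V\Psi\|^2\le4M^{-7/2}\|\Psi\|^2 .
\end{equation}
For a near index the left side is at most $\|\Psi\|^2$.

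A classical query puts its near index into $\mathcal R(y)$, so it increases $\Phi$ by at most $4M^{-5/2}\|\Psi_y\|^2$. For a quantum query, apply the two bounds in each of the orthogonal subspaces $\mathcal H_x$. The increase is at most $(1+4M^{-5/2})\|\Psi_y\|^2$. Since $\|\Psi_y\|^2$ is the probability of reaching $y$, at the end
\[
\Phi\le Q+4NM^{-5/2}\le Q+1 .
\]
Finally, $\psi_y=\|\Psi_y\|_{\mathcal H}$ is a $1$-Lipschitz function of $\Psi_y$, so its variance in $Z_j$ is no larger than that of $\Psi_y$. Thus $\mathcal I\le\Phi$, which proves \eqref{eq:infl}.

\medskip\noindent\emph{Step (4): Conclusion.}
We have $\mathcal I\le2N\le(a/16)^2M$ and $m\le Q+1$. Proposition~\ref{prop} and Lemma~\ref{lem:vt} give
\[
\E|S-\hat S|^2\gtrsim\frac{\delta^2m^2M}{Q+1}\ge\delta^2m .
\]
For large $C_3$ this dominates \eqref{eq:bad}, so the bound also holds for the original run. Average over the seed and the path, using $\Prob(\mathcal E)\ge p_1$, and sum over the at least $d/(2m)$ groups. With \eqref{eq:par} we obtain
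\begin{equation}\label{eq:low}
e_{N,Q}^2\gtrsim\frac dm\,\lambda^2\delta^4\,\frac{m^2M}{Q+1}\gtrsim\frac{d\,m}{\Lambda^4N^3(Q+1)} .
\end{equation}

Let $m_*=\min\{d,Q+1\}\le M$. Case (I) of \eqref{eq:low} gives $e_{N,Q}\gtrsim\mathsf r/\sqrt{m_*}$. If $m_*\ge\log M$, Case (II) with $m=m_*$ gives $e_{N,Q}\gtrsim\mathsf r/\log^2M$. If $m_*<\log M$, this second bound follows from the first. Since $\log M\lesssim\log(N+2)$, the lower bound in \eqref{eq:main} is proved.\qed

\subsection{Proof of results in Sec.~\ref{sec:pert}}\label{sec:pertproof}

\begin{proof}[Proof of Lemma~\ref{lem:field}]
All constants in this proof are universal, and the $\sigma$'s are independent uniform signs.

\smallskip\noindent\textbf{Case (I).} Let $F(z)=\sum_{1\le|i|\le M^2}\sigma_i\,(1-(z-i)^2)_+^2$. Let $F_j$ be the term whose index $i$ is nearest to $z_j$, and let $F_0$ be the sum of the other terms. At most two bumps overlap at any point. The $j$th bump is nonnegative, is at least $9/16$ at $z_j$, and vanishes for $|z-z_j|\ge3/2$. Properties (a)--(d) follow.

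\smallskip\noindent\textbf{Case (II).} Here $m\ge\log M_0$ is large. Fix $\chi\in C^2(\R)$ with $0\le\chi'\le1$, $\chi'=1$ on $[2,5]$ and $\chi'=0$ outside $[1,6]$. For $p\in\R^m$ let $\bar p$ be a nearest point of $m^{-1}\mathbb Z^m$, so that $|p-\bar p|\le1$. Put
\[
f_p(z)=\nabla_z\,\chi(m-|z-\bar p|).
\]
Then $|f_p|\le1$, and $|f_p(z)|=1$ when $m-4\le|z-p|\le m-3$. The support of $f_p$ lies in $\{z:\ m-6\le|z-\bar p|\le m-1\}\subseteq B(p,m)$.

Let $\nu$ be the multiple of Lebesgue measure that gives mass $m$ to a ball of radius $m$. Let $\Pi$ be a Poisson process of intensity $\nu$ on $\{m<|p|\le2M^2\}$, and define
\[
F=\sum_{p\in\Pi}\sigma_pf_p .
\]
This is a field supported in $B(0,3M^2)$. For $j\ge1$ let $F_j$ be the sum over the points in
\[
D_j=B(z_j,m)\setminus\bigcup_{i\ne j}B(z_i,m),
\]
and let $F_0$ be the rest. The sets $D_j$ are disjoint and, by \eqref{eq:sep}, lie in the domain of $\Pi$. So the $F_j$ are independent and centered. They are countably valued because the centers were rounded.

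We use two geometric facts. First, $B(z,m)\cap B(z_j,m)$ is empty or lies in a ball of radius $(m^2-|z-z_j|^2/4)^{1/2}$. Hence
\begin{equation}\label{eq:lens}
\nu\big(B(z,m)\cap B(z_j,m)\big)\le me^{-|z-z_j|^2/(8m)}=m\,\vartheta_j(z)^4 .
\end{equation}
Second, for $|v|=1$ let
\[
w_p(z,v)=\one_{|z-p|\le m+1}\big(1+((z-p)\cdot v)^2/m\big).
\]
At a point $z'$ we have $f_p=-\chi'n$ and $Df_p=\chi''nn^\top-\chi'(I_m-nn^\top)/|z'-\bar p|$, where $n=(z'-\bar p)/|z'-\bar p|$. If $z'$ is in the support of $f_p$ and $|z'-z|\le1$, then $|n\cdot v|\le(|(z-p)\cdot v|+2)/(m-6)$. Consequently, whenever $|z'-z|\le1$,
\begin{equation}\label{eq:w}
(v\cdot f_p(z'))^2+|Df_p(z')v|^2+|v\cdot Df_p(z')v|\le Cw_p(z,v)/m .
\end{equation}
The even moments of a coordinate of a uniform point in the unit ball are at most those of $\mathcal N(0,1/m)$. Since $\nu(B(z,m+1))\le em$, it follows that
\begin{equation}\label{eq:wm}
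\int\big(e^{w_p(z,v)/16}-1\big)\,\nu(\mathrm dp)\le Cm,\qquad\int w_p(z,v)^2\,\nu(\mathrm dp)\le Cm .
\end{equation}

\emph{Property (a).} By the exponential formula for Poisson processes and \eqref{eq:wm},
\[
\Prob\Big(\sum_{p\in\Pi}w_p(z,v)>C'm\Lambda\Big)\le\exp(Cm-C'm\Lambda/16).
\]
Let $z$ range over a $1$-net of $B(0,3M^2)$ and $v$ over a $\frac14$-net of the unit sphere, with at most $(63M^2)^m$ pairs in all. For large $C'$, all these sums are at most $C'm\Lambda$ with probability at least $1-M^{-10}$. Note that $\sqrt{w_p}\le w_p$. On this event, \eqref{eq:w} shows that every partial sum $G$ of $F$ satisfies $|v\cdot G|\le C\Lambda\sqrt m$ and $|v\cdot DG\,v|\le C\Lambda$ everywhere, for all $v$ in the net. As $DG$ is symmetric, $G$ is tame for large $K$.

\emph{Properties (b) and (d).} Only the points of $\Pi$ in $B(z,m)\cap B(z_j,m)$ contribute to $F_j(z)$ and $DF_j(z)$. Their number $\mathsf n$ is Poisson with mean at most $m\vartheta_j(z)^4$. For $|z-z_j|\ge8\sqrt{m\Lambda}$ this mean is at most $mM^{-8}$, which gives (d). Averaging over the signs gives $\E|F_j(z)|^4\le3\E\mathsf n^2\le6m^2\vartheta_j(z)^4$. By \eqref{eq:lens}--\eqref{eq:wm} and the Cauchy--Schwarz inequality,
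\[
\E(v\cdot F_j(z))^2+\E|DF_j(z)v|^2\le\frac Cm\int_{B(z,m)\cap B(z_j,m)}w_p(z,v)\,\nu(\mathrm dp)\le C\vartheta_j(z)^2 .
\]

\emph{Property (c).} We have $\E[F_j(z_j)\cdot F_j(z)]=\int_{D_j}f_p(z_j)\cdot f_p(z)\,\nu(\mathrm dp)$. The shell $m-4\le|z_j-p|\le m-3$ has mass $m[(1-3/m)^m-(1-4/m)^m]\ge m/40$. By \eqref{eq:sep} and \eqref{eq:lens}, $\nu(B(z_j,m)\setminus D_j)\le mM^{-31}$. This proves the first inequality.

If $|z-z_j|\le m$, the integrand is nonnegative. Indeed, wherever it is nonzero,
\[
2(z_j-\bar p)\cdot(z-\bar p)\ge2(m-6)^2-m^2\ge0 .
\]
If $|z-z_j|>m$, the integral is at least $-m\vartheta_j(z)^4\ge-me^{-m/16}\vartheta_j(z)$, and $e^{-m/16}\le M^{-1/16}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Implicit constants in this proof do not depend on $\epsilon$, and (a)--(c) refer to Lemma~\ref{lem:field}. Write $\zeta[G]=X(U_G)/\delta$. For tame $G$, equation \eqref{eq:int} reads
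\begin{equation}\label{eq:zeta}
\zeta[G]=\zeta^0-\lambda\,k_u*G(\zeta[G]).
\end{equation}
Otherwise $\zeta[G]=\zeta^0$. In both situations
\begin{equation}\label{eq:tube}
\sup_t|\zeta_t[G]-\zeta^0_t|\le\lambda T^2K\Lambda\sqrt m=\epsilon T^2\sqrt m\le\sqrt m .
\end{equation}
This gives the bounds on $|S|$ and $|S_j|$. On $\mathcal E$ we have $|\zeta^0_t-z_j|\ge c_1\sqrt m|t-t_j|/\delta$, and therefore
\begin{equation}\label{eq:occ}
\int_0^T\sup_{|z-\zeta^0_t|\le\sqrt m}\vartheta_j(z)\ud t\le\int_\R2\exp\Big(-\frac{c_1^2(t-t_j)^2}{64\delta^2}\Big)\ud t\lesssim\delta .
\end{equation}

\emph{Moments of $g_j$.} Minkowski's inequality, (b) and \eqref{eq:occ} give $\|g_j\|_4\lesssim\delta\sqrt m$ and $\|v\cdot g_j\|_2\lesssim\delta$ for $|v|=1$. For $|t-t_j|\le\delta/(2K^2C_1)$, the velocity bound in $\mathcal E$ together with (b) and (c) gives
\[
\|F_j(\zeta^0_t)-F_j(z_j)\|_2\le K|\zeta_t^0-z_j|\le\tfrac12\|F_j(z_j)\|_2 .
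\]
For these $t$ we thus have $\E[F_j(z_j)\cdot F_j(\zeta^0_t)]\ge m/(2K^2)$, and also $k_u(T-t)\gtrsim1$ when $M$ is large. Using (c) and \eqref{eq:occ} for the other times,
\[
-\E[F_j(z_j)\cdot g_j]\ge c\,\delta m-C\delta mM^{-1/16}.
\]
Since $\|F_j(z_j)\|_2\le K\sqrt m$, we get $\|g_j\|_2\gtrsim\delta\sqrt m$ for large $M$. This proves \eqref{eq:g}, with $C_2$ and $a$ independent of $\epsilon$.

\emph{The remainder.} Let $\zeta=\zeta[F]$ and $\zeta'=\zeta[F-F_j]$. On the event in (a), equation \eqref{eq:zeta} gives
\[
\zeta-\zeta'=-\lambda\,k_u*\big(F(\zeta)-F(\zeta')\big)-\lambda\,k_u*F_j(\zeta').
\]
The first term on the right is at most $\epsilon T^2\sup_t|\zeta_t-\zeta'_t|$ in norm, and $\epsilon T^2\le\frac12$. Hence $\sup_t|\zeta_t-\zeta_t'|\le2\lambda T\int_0^T|F_j(\zeta'_t)|\ud t$, and
\[
|S-S_j-g_j|\le2\epsilon T^3\int_0^T|F_j(\zeta'_t)|\ud t+T\int_0^T|F_j(\zeta'_t)-F_j(\zeta^0_t)|\ud t .
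\]
The path $\zeta'$ is independent of $F_j$. Condition on $\zeta'$ and apply (b), using the derivative bound along the segment from $\zeta^0_t$ to $\zeta'_t$ for the second integral. By \eqref{eq:tube} and \eqref{eq:occ}, the right side has $L^2$ norm at most $C\epsilon\delta\sqrt m$.

By H\"older's inequality, the complement of the event in (a) contributes at most
\[
M^{-5/2}\|S-S_j-g_j\|_4\lesssim M^{-5/2}\Lambda\sqrt m\lesssim\delta\sqrt m/M .
\]
So $\|S-S_j-g_j\|_2\le C(\epsilon+1/M)\delta\sqrt m$. Choosing $\epsilon$ small and $M_1$ large proves \eqref{eq:rem}.
\end{proof}

\subsection{Proof of the upper bound}\label{sec:upper}
For real $n>0$ and $0\le q\le n$, a \emph{budget} $(n,q)$ allows at most $n$ classical and at most $q$ quantum queries. Put
\[
\varrho(n,q)=n^{-1/2}\min\{1,\sqrt{d/q}\},\qquad\varrho(n,0)=n^{-1/2}.
\]
Then $\varrho(\gamma n,\gamma q)\le\varrho(n,q)/\gamma$ for $0<\gamma\le1$.

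We use the following form of the state conversion theorem of Lee, Mittal, Reichardt, \v Spalek and Szegedy.

\begin{theorem}[{\cite[Theorem 4.1 and Proposition 4.6]{LMRSS}}]\label{thm:conv}
Let $f$ range over the maps from a finite set $\Omega$ to a finite alphabet, and let $\xi_f$ be unit vectors. Suppose that there are vectors $\mathsf u_{f,x},\mathsf v_{f,x}$ and a number $\mathsf W\ge1$ such that, for all $f,g$,
\[
1-\langle\xi_f,\xi_g\rangle=\sum_{x:\,f(x)\ne g(x)}\langle\mathsf u_{f,x},\mathsf v_{g,x}\rangle,\qquad\sum_x\|\mathsf u_{f,x}\|^2\le\mathsf W,\qquad\sum_x\|\mathsf v_{f,x}\|^2\le\mathsf W .
\]
Then $O(\mathsf W)$ quantum queries to $f$ suffice to prepare a state within distance $1/8$ of $\xi_f\otimes|0\rangle$. The implicit constant is universal.
\end{theorem}

In the next lemma the quantum queries measure the error of a Monte Carlo sample, and the classical queries then evaluate that sample.

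\begin{lemma}\label{lem:mean}
Let $f$ map a finite set $\Omega$ to the unit ball of $\R^d$, and let $\mu_f$ be its average. With budget $(n,q)$ one can compute $\hat\mu$ with $\|\hat\mu-\mu_f\|_2\le C\varrho(n,q)$, where $C$ is universal. If $n<1$, one may take $\hat\mu=0$.
\end{lemma}

\begin{proof}
Plain Monte Carlo, or the output $0$ when $n<1$, has error at most $\sqrt{2/n}$. It remains to achieve $C\sqrt{d/(nq)}$ when $q>d$. By rounding, we may assume that $f$ takes values in a fixed finite subset of the unit ball.

\smallskip\emph{Step (1): Preparing a state.} In Steps (1) and (2), let $1\le q\le n$ be any integers. Put $J=\lceil\sqrt{nq}\,\rceil$ and $\rho=\sqrt{q/n}$. Let $\phi(i)$ be proportional to $(J-|i|)_+$, with $\sum_{i\in\mathbb Z}\phi(i)^2=1$. For $\eta\in\mathbb Z^d$ write $\theta=\eta/(2n)$ and $a_f(t)=\theta\cdot(f(t)-\mu_f)$. Define
\[
\xi_f=|\Omega|^{-n/2}\sum_{\eta}\ \sum_{t_1,\dots,t_n\in\Omega}\Big(\prod_{i=1}^d\phi(\eta_i)\Big)\exp\Big(\mathrm i\sum_{r=1}^na_f(t_r)\Big)\,|\eta,t_1,\dots,t_n\rangle .
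\]
We verify the hypothesis of Theorem~\ref{thm:conv} with $\mathsf W=Cq$.

Take the following independent random variables: the $\eta_i$ with law $\phi^2$; $t,t',t_1,\dots,t_n$ uniform on $\Omega$; $s$ uniform on $[0,1]$; $l$ uniform on $\{0,\dots,n-1\}$; and a uniform sign $\sigma$. Put $z=a_g-a_f$ and $G=\E_te^{\mathrm iz(t)}$. Then $\langle\xi_f,\xi_g\rangle=\E G^n$. Since $\E_tz(t)=0$, Taylor's formula gives
\[
1-G=\E_{t,s}\big[(1-s)z(t)^2e^{\mathrm isz(t)}\big].
\]
Let $\varpi_f=\exp\big(\mathrm isa_f(t)+\mathrm i\sum_{r\le l}a_f(t_r)\big)$. From $1-G^n=(1-G)(1+G+\dots+G^{n-1})$ we get
\[
1-\langle\xi_f,\xi_g\rangle=n\,\E\big[(1-s)\,z(t)^2\,\overline{\varpi_f}\,\varpi_g\big].
\]
Let $\tau=t$ if $\sigma=1$ and $\tau=t'$ if $\sigma=-1$, and put $b_f=\theta\cdot f(\tau)$. Then $z(t)=2\E_{\sigma,t'}[\sigma(b_g-b_f)]$. Writing $a_f$ for $a_f(t)$, we obtain
\begin{equation}\label{eq:gram}
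1-\langle\xi_f,\xi_g\rangle=2n\,\E\big[(1-s)\,\sigma\,(a_g-a_f)(b_g-b_f)\,\overline{\varpi_f}\,\varpi_g\big].
\end{equation}
In the space of square-integrable $\mathbb C^2\otimes\mathbb C^2$-valued random variables, set
\begin{align*}
\mathsf u_{f,x}&=\rho^{-1}\sqrt{2n}\ \one_{\tau=x}\,(1-s)\,\sigma\,\varpi_f\ (\rho,-a_f)\otimes(\rho,-b_f),\\
\mathsf v_{f,x}&=\rho^{-1}\sqrt{2n}\ \one_{\tau=x}\,\varpi_f\ (a_f,\rho)\otimes(b_f,\rho).
\end{align*}
Then $\langle\mathsf u_{f,x},\mathsf v_{g,x}\rangle$ is the contribution of the event $\{\tau=x\}$ to \eqref{eq:gram}. It vanishes if $f(x)=g(x)$. The coordinates of $\theta$ are independent, symmetric and bounded by $\rho$, so $\E(\theta\cdot v)^4\le3\rho^4|v|^4$ for all $v$. Both sums of squared norms are therefore at most
\[
2n\rho^{-2}\,\E\big[(\rho^2+a_f^2)(\rho^2+b_f^2)\big]\le Cn\rho^2=Cq .
\]
Hence $\xi_f$ can be prepared to within $1/8$ with at most $C_4q$ quantum queries, where $C_4\ge1$ is universal.

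\smallskip\emph{Step (2): Reading the state.} In the exact state $\xi_f$, measure $t_1,\dots,t_n$ and compute $\bar f=\frac1n\sum_rf(t_r)$ with $n$ classical queries. The remaining state is the tensor product over $i$ of $\sum_{\eta_i}\phi(\eta_i)e^{\mathrm i\eta_i\beta_i}|\eta_i\rangle$, where $\beta=(\bar f-\mu_f)/2$ and $|\beta|\le1$.

Regard $\eta_i$ as an element of $\mathbb Z/4J\mathbb Z$, and measure the eigenvalue $e^{\mathrm i\hat\beta_i}$ of the cyclic shift $|\eta_i\rangle\mapsto|\eta_i-1\rangle$, with $\hat\beta_i\in(-\pi,\pi]$. Then
\[
\E\big|e^{\mathrm i\hat\beta_i}-e^{\mathrm i\beta_i}\big|^2=\sum_{r\in\mathbb Z}(\phi(r+1)-\phi(r))^2=\frac6{2J^2+1}.
\]
As $|\hat\beta_i-\beta_i|\le\pi+1$, it follows that $\E|\hat\beta-\beta|^2\le Cd/(nq)$. So $\bar f-2\hat\beta$ is within $C\sqrt{d/(nq)}$ of $\mu_f$ with probability at least $7/8$. With the approximate state, the probability is at least $3/4$.

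The same guarantee, with a larger $C$, is available for every real budget with $0<q\le n$. If $q\ge C_4$, use the construction with $\lfloor n\rfloor$ and $\lfloor q/C_4\rfloor$. Otherwise use plain Monte Carlo.

\smallskip\emph{Step (3): Mean square error.} For $h=1,2,\dots$, run this procedure $17h$ times with budget $2^{-h}(n,q)/34$. The total is within the budget $(n,q)$. Let $r_h=C2^h\sqrt{d/(nq)}$ be the guaranteed accuracy of one run. By Hoeffding's inequality, more than half of the runs at level $h$ succeed, except with probability $8^{-h}$.

Choose an estimate that is within $2r_h$ of more than half of the estimates at level $h$, or any estimate if there is none. The ball $\mathcal B_h$ of radius $3r_h$ around it contains $\mu_f$ with probability at least $1-8^{-h}$. Stop at the first $H$ with $r_H\ge1$, and take $\mathcal B_H$ to be the unit ball instead.

Output a point of $\mathcal B_h\cap\dots\cap\mathcal B_H$, for the least $h$ that makes this set nonempty. Let $h^*$ be the last level whose ball misses $\mu_f$, with $h^*=0$ if there is none. Both the output and $\mu_f$ lie in $\mathcal B_{h^*+1}$. The mean square error is thus at most $\sum_{h\ge0}8^{-h}(6r_{h+1})^2\le Cd/(nq)$.
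\end{proof}

Lemma~\ref{lem:mean} also applies to the mean of a function with a known Lipschitz constant under a known density on an interval. It suffices to discretize the density into sufficiently many atoms of equal mass.

\begin{lemma}\label{lem:conv}
Let $f:[0,T]\to\R^d$ have $f(0)=0$ and a known Lipschitz constant $b$. With budget $(n,q)$ one can compute a continuous function $\hat Y$ such that
\[
\big\|\sup_{t\le T}|\hat Y_t-(k_0*f)(t)|\big\|_2\lesssim b\,\varrho(n,q)/n .
\]
\end{lemma}

\begin{proof}
Query $f$ classically at $iT/(\lfloor n/2\rfloor+1)$ for $1\le i\le\lfloor n/2\rfloor$. Subtract the piecewise linear interpolant, continued as a constant after the last node. The residual $r$ is $2b$-Lipschitz and satisfies $|r|\le2bT/n$. One query to $f$ gives one query to $r$.

Let $P(t)=\int_0^t(t-s)r(s)\ud s$. Since $k_0(t)=(1-e^{-2t})/2$, we have $k_0*r=P-2e^{-2\,\cdot}*P$. So it suffices to approximate $P$ uniformly. Its Faber--Schauder expansion is
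\[
P(t)=\frac{tT}2\,\mu_*-\sum_{l\ge0}\ \sum_{|I|=2^{-l}T}\frac{|I|^2}8\,\mu_I\,h_I(t).
\]
Here $I$ runs over the dyadic subintervals of $[0,T]$, and $h_I$ is the hat function of height one on $I$. The vectors $\mu_I$ and $\mu_*$ are the means of $r$ under the densities $2h_I/|I|$ and $2(T-s)/T^2$.

Estimate each $\mu_I$ of level $l$ by Lemma~\ref{lem:mean} with budget $2^{-5l/4}(n,q)/16$, and treat $\mu_*$ like level $0$. Only finitely many estimates are nonzero. Since $1+\sum_{l\ge0}2^{-l/4}<8$, this uses at most half of the budget. The hats of one level have disjoint interiors. Bounding the maximum of $2^l$ errors by their $\ell^2$ norm, level $l$ contributes at most
\[
C\,4^{-l}\cdot2^{l/2}\cdot\frac bn\,2^{5l/4}\varrho(n,q)=C\,2^{-l/4}\,\frac{b\,\varrho(n,q)}n
\]
to the $L^2$ norm of the uniform error. Summing over $l$ proves the lemma.
\end{proof}

We now construct the algorithm. By \eqref{eq:int} with $u=0$, we have $X=B+Y$, where
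\begin{equation}\label{eq:fix}
B_t=W_t-e^{-2t}\int_0^te^{2s}\ud W_s,\qquad Y=\mathcal P_B(Y):=-k_0*\nabla U(B+Y).
\end{equation}

\noindent\emph{Replacing the noise.} Let $\Delta=T/N$. Let $\mathcal G$ be generated by $W_t$ and $\int_0^te^{2s}\ud W_s$ at $t=\Delta,2\Delta,\dots,T$. Using its seed, the algorithm draws a conditionally independent copy $B'$ of $B$ given $\mathcal G$. Note that $B'_T=B_T$. Let $Y'$ solve \eqref{eq:fix} with $B'$ in place of $B$.

For $\varphi\in L^2([0,T];\R^d)$,
\[
\int_0^T\varphi_t\cdot B_t\ud t=\int_0^T\Big(\int_s^T(1-e^{2(s-t)})\varphi_t\ud t\Big)\cdot\mathrm dW_s .
\]
For $s$ in a grid cell, the times $t$ beyond that cell contribute a linear combination of $1$ and $e^{2s}$ to the inner integral. The stochastic integral of this part is $\mathcal G$-measurable. The rest of the inner integral is at most $\int_s^{(s+\Delta)\wedge T}2(t-s)|\varphi_t|\ud t$. By Young's inequality, its $L^2$ norm is at most $\Delta^2\|\varphi\|_{L^2}$.

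So, given $\mathcal G$, the path $B$ is Gaussian in $L^2$, and its covariance operator has norm at most $\Delta^4$. By Gr\"onwall's inequality, $Y_T$ is a Lipschitz function of $B\in L^2$, with a constant depending only on $T$. The Gaussian Poincar\'e inequality, applied to each coordinate of $Y_T$, gives
\begin{equation}\label{eq:noise}
\|Y_T-Y'_T\|_2\lesssim\sqrt d\,N^{-2}.
\end{equation}

\noindent\emph{Picard iteration.} Condition on $B'$ and let $b=\sup_t|\dot B'_t|$. Define
\[
\mathcal K=\{Y\text{ Lipschitz}:\ Y_0=0,\ |\dot Y_t|\le be^{4t}\text{ a.e.}\},\qquad|Y|_*=\sup_{t\le T}e^{-4t}|Y_t| .
\]
The map $\mathcal P_{B'}$ contracts $|\cdot|_*$ by the factor $\int_0^\infty te^{-4t}\ud t=1/16$. It preserves the compact set $\mathcal K$, because for $Y\in\mathcal K$ the derivative of $\mathcal P_{B'}(Y)$ has norm at most $b(t^2/2+e^{4t}/16)\le be^{4t}$. Hence $Y'\in\mathcal K$. For $Y\in\mathcal K$, the function $t\mapsto\nabla U(B'_t+Y_t)$ vanishes at $0$ and is $b(1+e^{4T})$-Lipschitz. A query to it is one gradient query.

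Choose $H\ge1$ with $8^{-H}\le N^{-2}$, and set $Y^{H+1}=0$. For $h=H,\dots,1$, approximate $\mathcal P_{B'}(Y^{h+1})$ by Lemma~\ref{lem:conv} with budget $2^{-h-1}(N,Q)$. Let $Y^h$ be a point of $\mathcal K$ nearest to the result in $|\cdot|_*$. This last operation at most doubles the distance to $Y'$. The output is $B_T+Y^1_T$. The algorithm makes at most $N/2$ classical and $Q/2$ quantum queries, so it belongs to $\mathcal A_{N,Q}$.

Let $E_h$ be the $L^2$ norm of $|Y^h-Y'|_*$ given $B'$. Then
\[
E_{H+1}\le b,\qquad E_h\le\tfrac18E_{h+1}+C\,4^h\,b\,\varrho(N,Q)/N .
\]
Since $\varrho(N,Q)\ge1/N$, this gives $E_1\lesssim b\,\varrho(N,Q)/N$. The coordinates of $\dot B'$ are Ornstein--Uhlenbeck processes, so $\E b^2\lesssim d$. Together with \eqref{eq:noise},
\[
e_{N,Q}\lesssim\sqrt d\,\varrho(N,Q)/N\lesssim\mathsf r .
\]
This completes the proof of Theorem~\ref{thm}.\qed

\appendix
\section{Additional proofs}\label{app}

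\begin{proof}[Proof of Lemma~\ref{lem:path}]
The coordinates of $(X^0,V^0)$ are independent and identically distributed. Call a coordinate $(x,v)$ \emph{good} if $v>-1$ on $[0,T]$ and $v>1$ on $[T/16,T]$. Its driving Brownian motion equals $\frac12(v_t+2x_t+u\int_0^tx_s\ud s)$, where $x_t=\int_0^tv_s\ud s$. This Volterra relation is a homeomorphism of the space of continuous functions vanishing at $0$. Hence the law of $v$ has full support, and a coordinate is good with some probability $p>0$.

Consider a good coordinate and $t\in[T/4,T/2]$. If $s\ge T/16$, then $|x_t-x_s|\ge|t-s|$. If $s<T/16$, then $x_t-x_s\ge t-T/8\ge|t-s|/2$.

The fraction of good coordinates lies in $[0,1]$ and has mean $p$. It is therefore at least $p/2$ with probability at least $p/2$. On this event the second condition in $\mathcal E$ holds with $c_1=\sqrt{p/8}$. Finally, $\E\sup_t|V^0_t|^2\le Cm$. By Markov's inequality, the first condition fails with probability at most $p/4$ when $C_1$ is large. We may take $p_1=p/4$.
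\end{proof}

\end{document}
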